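# Surviving Comparisons: Price Competition and Attribution in a Self-Reinforcing Logit Market

Claude

*Autonomous unpublished manuscript*

## Abstract

Does competition preserve the evidence needed to learn what productive inputs contribute? This paper adds equilibrium prices to a self-reinforcing logit market with fixed verified inputs, at least two owners, and no outside option. Sellers plan over an arbitrary bounded horizon and learn passively from public sales. Without prices, feedback $g$ produces lock-in when $\sum 1/g$ converges. With one-period pricing, lock-in has positive probability exactly when $\sum 1/\log g$ converges. For every bounded horizon, feedback with bounded growth ratios leaves an infinite comparison budget.

That budget is spent on very few products. Under polynomial feedback with exponent $\rho>1$, at least two products survive and no owner retains more than one. For $r\ge2$, the survival of $r+1$ products requires $\rho\le 1+1/r+1/r^2$. The threshold is sharp when products are sufficiently similar. Above $\rho=7/4$, exactly two products survive, however many firms compete. The history reveals the contribution differences among survivors and cannot separate parameters that agree on those differences. With $d\ge2$ inputs and $\rho\ge1+1/d+1/d^2$, every estimator therefore has probability zero of converging to the contribution vector, at almost every parameter value, although the comparison budget grows linearly.

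**Keywords:** increasing returns; price competition; identification; cumulative advantage; natural oligopoly; reinforced urns

**JEL classifications:** C13; C73; D43; D83; L13; L41

## 1. Introduction

A firm that has pulled far ahead can collect its advantage in two ways. It can win nearly every customer, or it can charge more. If it charges more, some buyers try a rival. Those buyers give the market a control group, although nobody set out to run an experiment.

Erlic (2026) shows why such buyers matter. He defines a market's comparison budget as the cumulative probability that the next reward escapes the current favorite. When that budget is finite, one history cannot consistently reveal what verified inputs contributed, and strong reinforcement makes it finite. He argues that competition is valuable partly because it preserves comparisons. His model, however, contains no competitive decisions. It leaves open whether sellers pursuing profit would preserve comparisons, and which ones.

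This paper answers both questions for the logit market with fixed inputs. Sellers post prices, look a bounded number of sales ahead, and take their current beliefs as given when they plan. There are three results.

First, prices move the boundary of lock-in by an exponential. A leader whose position multiplies its odds by $g$ leaves its rivals a share of order $1/\log g$, rather than $1/g$. No polynomial feedback exhausts the comparison budget.

Second, this protection is guaranteed to only one rival. Under feedback with exponent $\rho>1$, a third product cannot survive above $\rho=7/4$, a fourth above $13/9$, or a fifth above $21/16$. These thresholds are sharp. They do not depend on the number of firms, the planning horizon, or whether sellers know the contribution parameter.

Third, the survivors determine what can be learned when sellers begin uninformed. If there are at least two independent input dimensions and $\rho>1$, no nonconstant contribution functional is consistently estimable. Erlic's impossibility of consistent estimation thus holds in markets whose comparison budget is proportional to their transaction count.

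Several ingredients have long histories. Arthur (1989) studies lock-in among unsponsored technologies. Oliveira (2009) and Gottfried and Grosskinsky (2024) analyze the unpriced urn, and Le Goff and Soulier (2017) study its estimation. The idea that a leader's pricing can sustain market sharing appears in Dosi, Ermoliev, and Kaniovski (1994) and in the duopoly models of Arthur and Ruszczyński (1994), Mitchell and Skrzypacz (2006), and Cabral (2011). Maldonado, Berbeglia, and Van Hentenryck (2020) study logit pricing with nonlinear network effects. Shaked and Sutton (1983) bound the number of viable firms through vertical differentiation, and Rothschild (1974) shows that an optimizing seller can stop learning.

The proofs use the static theory of logit pricing (Milgrom and Roberts, 1990; Nocke and Schutz, 2018), a potential of the kind used by Hofbauer and Sandholm (2002), and the principle that noise prevents convergence to unstable points (Pemantle, 1990; Brandière and Duflo, 1996). To my knowledge, the logarithmic lock-in criterion, the exact survivor thresholds, and the resulting limits on attribution are new.

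## 2. The Priced Market and Its Survivors

There are $n$ products, partitioned among at least two owners. Write $i\in f$ when owner $f$ holds product $i$. Each product has a fixed verified profile $x_i\in\mathbb R^d$ and a contribution index $\theta_i=x_i^\top\beta$. The true parameter $\beta$ lies in the interior of a compact convex set $\Theta$. Let $D$ be the largest value of $|\theta_i-\theta_j|$ over products and over $\Theta$.

After $t$ sales, product $i$ has sold $N_i(t)$ units, with $N_i(0)=0$. Its position is $s_{it}=\log g(a+N_i(t))$, where $a>0$ and the known function $g$ is positive and nondecreasing. Unit costs are equal and the price coefficient is normalized to one. Owners post markups $m_{it}\in\mathbb R$, and the next buyer chooses $J_{t+1}=i$ with probability

$$p_{it}=\frac{\exp(\theta_i+s_{it}-m_{it})}{\sum_j\exp(\theta_j+s_{jt}-m_{jt})}.\tag{1}$$

Zero markups give Erlic's reinforced market. Write $\pi_f=\sum_{i\in f}p_i$ for an owner's share and $\Pi_f=\sum_{i\in f}m_ip_i$ for its profit.

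**Pricing.** Given positions, a belief $\nu$ on $\Theta$, and continuation values $b_{fj}$, the *stage game* gives owner $f$ the $\nu$-expectation of

$$U_f=\Pi_f+\sum_jp_jb_{fj}.\tag{2}$$

An equilibrium is a Nash equilibrium in compactly supported mixed strategies. Appendix A shows that one exists.

Fix a discount factor $\delta\in[0,1]$ and a finite horizon bound $H$. Set $V^0=0$, and let $V^h(N)$ be the payoffs in any equilibrium of the stage game at sales vector $N$ with $b_{fj}=\delta V_f^{h-1}(N+e_j)$. At each date, sellers play the first move of such an $h$-period equilibrium, for some $1\le h\le H$, under their current belief $\nu_t$. The horizon and the equilibrium may be any measurable functions of that belief and the public history.

The case $H=1$ is ordinary Bertrand competition. Larger $H$ allows penetration pricing and predation.

**Beliefs.** *Informed* sellers know $\beta$. *Learning* sellers share a prior with a positive Lipschitz density on $\Theta$ and update it by Bayes' rule. They hold the current belief fixed when planning, as in Kreps (1998), so they do not price in order to experiment. Results on market structure cover both cases. Results on attribution concern learning sellers, since informed sellers could disclose $\beta$ through their prices.

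The observer sees all inputs, positions, prices, and sales. The comparison budget and the survivor set are

$$B_T=\sum_{t<T}\Big(1-\max_ip_{it}\Big),\qquad S=\{i:N_i(t)\to\infty\}.$$

For a set $A$ of products, let $\mathcal V(A)=\operatorname{span}\{x_i-x_j:i,j\in A\}$. The *lead* of owner $f$ is

$$\Delta_f=\Big(\max_{i\in f}s_i-\max_{j\notin f}s_j\Big)^+.$$

**Proposition 1 - A lead is collected as markup.** Suppose that $H=1$, or that $g(a+k+1)/g(a+k)$ is bounded in $k$. Uniformly over dates and histories, for $i\in f$,

$$m_i=\Delta_f-\log(1+\Delta_f)+O(1),\qquad 1-\pi_f\asymp\frac1{1+\Delta_f}.\tag{3}$$

The proof is in Appendix A. The next result links sales to evidence. Let $p^0_{it}$ denote (1) evaluated at $\theta=0$, an observable quantity.

**Proposition 2 - What a history reveals.** Let sellers be learning.

1. Almost surely on $\{\sum_tp_{it}p_{jt}=\infty\}$,
$$\log\frac{\sum_{t<T}\mathbf 1\{J_{t+1}=i\}\,p^0_{jt}}{\sum_{t<T}\mathbf 1\{J_{t+1}=j\}\,p^0_{it}}\longrightarrow\theta_i-\theta_j.\tag{4}$$
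2. If $\beta-\beta'$ is orthogonal to $\mathcal V(A)$, the complete-history laws $\mathbb P_\beta$ and $\mathbb P_{\beta'}$ are mutually absolutely continuous on $\{S=A\}$.

The estimator (4) adapts that of Mantel and Haenszel (1959). Appendix B proves both parts.

## 3. The Logarithmic Boundary of Lock-In

Put $L_t=\log\big(g(a+t)/g(a)\big)$.

**Theorem 1 - Lock-in under price competition.**

1. Under either hypothesis of Proposition 1, there is $c>0$ such that
$$B_T\ge c\sum_{t<T}\frac1{1+L_t}.$$
If this series diverges, at least two owners almost surely have surviving products. If, in addition, sellers are learning, $d=1$, and the profiles are distinct, then $\beta$ has a strongly consistent estimator.
2. If $H=1$ and the series converges, each product has positive probability of receiving every sale, and $B_\infty<\infty$ on that event. With learning sellers, no nonconstant functional of $\beta$ is then consistently estimable.

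*Proof.* Every lead at date $t$ is at most $L_t$. Equation (3) gives the bound on $B_T$. When the series diverges, conditional Borel-Cantelli shows that each owner loses infinitely many sales.

Since $\sum_{i\ne j}p_ip_j\ge1-\max_ip_i$ and $p^0_i\asymp p_i$, the pair maximizing $\sum_{t<T}p^0_{it}p^0_{jt}$ is eventually one for which (4) holds. Dividing by $x_i-x_j$ estimates a scalar $\beta$.

For part 2, suppose product $i$ has made every sale so far. Equation (3) gives $p_{it}\ge c$ and

$$1-p_{it}\le\frac C{1+L_t}+Ce^{-L_t}.$$

The right side is summable, so the run continues forever with positive probability. By Proposition 2, all parameters give equivalent laws on $\{S=\{i\}\}$. An estimator cannot converge in probability to two different constants on that event. ∎

Bounded growth ratios imply $L_t=O(t)$, so the series then diverges. Even when each past sale adds a fixed amount to a product's utility, the budget grows at least as $\log T$.

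## 4. The Number of Survivors and the Limits of Attribution

For the rest of the paper, $g(y)=y^\rho$. For $r\ge2$, define

$$\rho_r=1+\frac1r+\frac1{r^2}.$$

**Theorem 2 - Survivor thresholds.** Let $\rho>1$. For informed or learning sellers, every finite $H$, every equilibrium selection, and every $\beta$, the first three statements hold almost surely.

1. Market shares converge. There are at least two survivors, each has a positive limiting share, and $B_T\asymp T$.
2. No two survivors have the same owner.
3. If there are $r+1\ge3$ survivors, then either $\rho<\rho_r$, or $\rho=\rho_r$ and all survivors have the same index $\theta_i$.
4. Any two separately owned products form the survivor set with positive probability. The same holds for any $r+1\ge3$ separately owned products when $\rho<\rho_r$ and $D$ is sufficiently small.

In particular, exactly two products survive when $\rho>7/4$.

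*Proof.* Appendix C proves part 1. It also shows that the limiting share vector $z$ is a critical point, on the simplex over $S$, of

$$\Phi(z)=\sum_i\theta_iz_i+(\rho-1)\sum_iz_i\log z_i+\sum_f\log(1-z_f),\tag{5}$$

where $z_f=\sum_{i\in f}z_i$. The second term reflects reinforcement and the third reflects pricing.

Appendix D shows that the Hessian at the limit is almost surely negative semidefinite. Thus, whenever $\sum_ih_i=0$,

$$(\rho-1)\sum_i\frac{h_i^2}{z_i}\le\sum_f\frac{\big(\sum_{i\in f}h_i\big)^2}{(1-z_f)^2}.\tag{6}$$

If survivors $i$ and $j$ had one owner, $h=e_i-e_j$ would make the right side zero. This proves part 2.

For part 3, let $K=r+1$ and $\gamma=\rho_r-1=K/(K-1)^2$. Suppose $\rho\ge\rho_r$, and define

$$\Gamma(y)=\frac\gamma y-\frac1{(1-y)^2}=\gamma\Big(\frac1K-y\Big)w(y),\qquad w(y)=\frac{K-y}{y(1-y)^2}.$$

Let $z_1\le z_2$ be the two smallest shares. Taking $h=e_1-e_2$ in (6) gives $\Gamma(z_1)+\Gamma(z_2)\le0$, strictly if $\rho>\rho_r$. Since $z_2<1/2$,

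$$\frac{w(z_2)}{w(z_1)}=\frac{K-z_2}{K-z_1}\cdot\frac{z_1(1-z_1)}{z_2(1-z_2)}\cdot\frac{1-z_1}{1-z_2}<2.$$

Also $1/K-z_1\ge(K-1)(z_2-1/K)$. If $z_2>1/K$, these inequalities give $\Gamma(z_1)+\Gamma(z_2)>0$, a contradiction. Hence $z_2\le1/K$, both terms are nonnegative, and both must vanish. It follows that $\rho=\rho_r$ and that all shares equal $1/K$. The first-order condition for (5) then makes all the indices equal.

Appendix E proves part 4. ∎

The second and third products face different situations. As the last rival weakens, the leader raises its markup without bound, and buyers drift back. As a third product weakens, the two larger firms continue to hold down each other's prices. It receives no comparable shelter.

**Theorem 3 - What a competitive market can attribute.** Let sellers be learning, let $d\ge2$, and let the profiles affinely span $\mathbb R^d$.

1. If $0\le\rho\le1$, then $\beta$ has a strongly consistent estimator.
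2. If $\rho>1$, an estimator converges almost surely to the projection of $\beta$ on the random subspace $\mathcal V(S)$. No fixed nonconstant functional of $\beta$ is consistently estimable at every $\beta$.
3. Suppose $1<\rho<\rho_d$, $D$ is sufficiently small, and some $d+1$ separately owned products have affinely independent profiles. Then an estimator converges to $\beta$ with positive probability at every $\beta$.
4. If $\rho\ge\rho_d$, every sequence of estimators satisfies $\mathbb P_\beta(\hat\beta_T\to\beta)=0$ for Lebesgue-almost every $\beta$.

*Proof.* For $\rho\le1$, Appendix C.1 gives $p_{it}\ge c/t$ eventually. Every division of the products into two nonempty groups is therefore crossed by a pair with $\sum_tp_{it}p_{jt}=\infty$. These pairs form a connected graph. A maximum spanning tree for the weights $\sum_{t<T}p^0_{it}p^0_{jt}$ eventually uses only such pairs. Applying (4) along the tree proves part 1.

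For $\rho>1$, Theorem 2 shows that $\{i:N_i(T)>\sqrt T\}$ eventually equals $S$. Appendix C.1 shows that survivors' choice probabilities are eventually bounded below, so (4) applies to every pair of survivors. This recovers the projection. Theorem 2(4) then gives part 3.

Suppose a functional $\psi$ is consistently estimable. For separately owned $i,j$, the event $\{S=\{i,j\}\}$ has positive probability. Proposition 2 makes $\psi$ constant along hyperplanes orthogonal to $x_i-x_j$. These differences span $\mathbb R^d$, so two of them are linearly independent. Any sufficiently small displacement is a sum of two small moves, one within each corresponding hyperplane. Hence $\psi$ is locally constant on the interior of $\Theta$, and so is constant there.

For part 4, Theorem 2(3) gives $\mathcal V(S)\ne\mathbb R^d$ almost surely unless $\beta=0$. Fix $A$ with $\mathcal V(A)\ne\mathbb R^d$ and a line orthogonal to $\mathcal V(A)$. As $\beta$ moves along that line, the events $\{S=A,\ \hat\beta_T\to\beta\}$ are disjoint, while the laws on $\{S=A\}$ are equivalent. At most countably many of these events have positive probability. Fubini's theorem and a finite union over $A$ finish the proof. ∎

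## 5. Competition Policy and the Supply of Evidence

Common ownership removes comparisons. Two separately owned products have positive probability of being compared forever. Under one owner, that probability is zero.

Dispersed ownership has a limited reach. When $\rho>7/4$, two owners and two thousand owners leave the same number of survivors. A breakup may change which pair remains, but it cannot produce a second independent contrast.

Price regulation can remove the last comparison. If markups are confined to a fixed bounded interval, a product that has made every sale loses the next with probability $O(t^{-\rho})$. For $\rho>1$, permanent monopoly again has positive probability.

Policies that act on reinforcement have exact targets. A per-sale levy of $\ell\log(a+N_i)$, with $0\le\ell\le\rho$, is one form of Erlic's reinforcement-neutral levy. With markups measured net of the levy, it replaces $\rho$ by $\rho-\ell$. In the setting of Theorem 3, full attribution at a non-null set of parameters requires $\ell>\rho-\rho_d$, and is certain when $\ell\ge\rho-1$.

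These are statements about information, and they do not rank policies by welfare. They also do not cover an outside option, deliberate experimentation, or collusion sustained over an infinite horizon.

## 6. Conclusion

In the logit market studied here, a dominant seller finds it profitable to give up enough sales to keep a rival alive. This prevents lock-in under every polynomial feedback.

Superlinear feedback still limits the number of survivors, and the limit depends only on its exponent. The market measures the differences among those survivors ever more precisely. Once the exponent exceeds $7/4$, it measures only one difference in this way.

# Technical Appendix

### Conventions

The field $\mathcal F_t$ contains the first $t$ sales and all prices through those posted for sale $t+1$. Write $\mathbb E_t$ for conditional expectation given $\mathcal F_t$, and $p_t(A)=\sum_{i\in A}p_{it}$. Positive constants $c,C$ may change from line to line. At given prices, changing $\beta$ within $\Theta$ changes each $p_i$ by a bounded factor.

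I use the following form of conditional Borel-Cantelli (Freedman, 1973). For bounded, nonnegative, adapted $X_t$, almost surely the series $\sum X_{t+1}$ and $\sum\mathbb E_tX_{t+1}$ either both converge, or both diverge with partial sums whose ratio tends to one.

## Appendix A. Equilibrium Prices

### A.1 Bounds in the stage game

Let $\varphi(\Delta)=\Delta-\log(1+\Delta)$.

**Lemma 1.** Suppose $|b_{fj}|\le\Lambda$. The stage game has an equilibrium. In every equilibrium, for all prices in the supports and all parameters in $\Theta$, equation (3) holds and $U_f=\varphi(\Delta_f)+O(1)$. The constants depend only on $n$ and on upper bounds for $D$ and $\Lambda$.

*Proof.* Fix an owner $f$ and a point in its support, which is a best response by continuity. A *state* is a parameter in $\Theta$ together with rival prices in their supports. Put $w_k=m_k\mathbf 1\{k\in f\}+b_{fk}$, so that $U_f=\sum_kp_kw_k$. For $i\in f$ and $G\subseteq f$,

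$$\partial_{m_i}U_f=p_i(1-w_i+U_f),\qquad\sum_{i\in G}\partial_{m_i}U_f=p(G)+\sum_{i\in G,\,k\notin G}p_ip_k(w_k-w_i).\tag{A1}$$

*Lower bound.* If $G=\{i\in f:w_i<-\Lambda\}$ were nonempty, the second expression would be positive in every state. Hence $w_i\ge-\Lambda$ and $m_i\ge-2\Lambda$.

*Upper bound.* Let $W=\max_{i\in f}w_i$, and suppose $W\ge\Lambda$. Lowering the corresponding markup is unprofitable. Thus, in some state,

$$W-U_f=\sum_kp_k(W-w_k)\le1,\tag{A2}$$

and every summand is nonnegative.

Suppose $W>\Lambda+2$. In that state, each rival product has $p_k\le1/(W-\Lambda)$. Products with $w_k<W-2$ carry probability at most $1/2$, so some $j\in f$ has $p_j\ge1/(2n)$ and $w_j\ge W-2$.

Let $W_f$ be the maximum of $W$ over the support of $f$, and let $\bar s_f=\max_{i\in f}s_i$. Use (1) to compare $j$ with the best-positioned product of another owner $f'$. Whenever $W_f>\Lambda+2$, this gives

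$$W_f+\log(W_f-\Lambda)\le\bar s_f-\bar s_{f'}+W_{f'}+C.\tag{A3}$$

Call an owner with maximal $\bar s_f$ the leader, and compare any follower with it. If both values of $W$ exceed $\Lambda+2$, adding their two inequalities (A3) bounds both. If only the follower's does, its own inequality bounds it. All followers therefore have bounded markups and payoffs. A further use of (A3) gives $W\le\Delta+C$ for the leader, where $\Delta$ is its lead.

*The leader's price.* Fix a point in the leader's support, and write $\pi$ and $U$ for its share and payoff. Each $p_k$ now varies across states by a bounded factor. Hence (A2) gives $|U-W|\le C$ in every state. The same bound is immediate when $W<\Lambda$. The first-order conditions

$$w_j=1+\frac{\mathbb E[p_jU]}{\mathbb E[p_j]}$$

show that all of the leader's markups equal $W+O(1)$. Consequently $(1-\pi)/\pi\asymp e^{W-\Delta}$ and $\pi\ge c$.

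Apply (A1) with $G$ equal to all the leader's products. It gives $\mathbb E\pi\le(W+\Lambda)\mathbb E[\pi(1-\pi)]$. In the other direction, $|U-W|\le C$ gives $(1-\pi)(W-\Lambda)\le C$. Thus $1-\pi\asymp1/(1+W+\Lambda)$ in every state. Combining the two estimates,

$$W+\log(1+W+\Lambda)=\Delta+O(1).$$

This implies $1+W+\Lambda\asymp1+\Delta$ and $W=\varphi(\Delta)+O(1)$. For a follower, $1-\pi_f\ge\pi\ge c$. All the bounds follow.

*Existence.* Restrict markups to $[-M,M]$. A continuous game on compact action sets has a mixed equilibrium (Glicksberg, 1952). The lower and upper bounds above used only increases in negative markups and decreases in nonnegative ones. They therefore confine these equilibria to a compact set independent of $M$. Any weak limit as $M\to\infty$ is an equilibrium of the unrestricted game. ∎

*Proof of Proposition 1.* For $H=1$, take $\Lambda=0$. Otherwise, one sale changes each $\varphi(\Delta_f)$ by a bounded amount. I claim that, uniformly in $N$ and $\nu$,

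$$V_f^h(N)=(1+\delta+\dots+\delta^{h-1})\,\varphi(\Delta_f(N))+O(1).$$

If this holds at $h-1$, then $b_{fj}$ varies boundedly with $j$. Subtracting a constant from each owner's continuation values does not change the equilibria. Lemma 1 then gives both (3) and the claim at $h$. ∎

### A.2 The limiting Bertrand game

Let $A$ contain products of at least two owners. Consider the one-period game on $A$ in which the indices $\theta_i+s_i$ are known numbers $u_i$. On the simplex over $A$, define

$$\Psi(p)=\sum_ip_i\log p_i-\sum_f\log(1-\pi_f),\qquad P(u)=\arg\max_p\{u\cdot p-\Psi(p)\}.$$

The Hessian $\Psi''$ dominates $\operatorname{diag}(1/p_i)$. The maximizer is therefore unique. It is interior, smooth in $u$, and characterized by

$$\nabla\Psi(P(u))-u\ \text{ has equal coordinates}.\tag{A4}$$

**Lemma 2.** This game has a unique equilibrium, even among mixed strategies. Its shares are $P(u)$ and its markups are $m_i^*(u)=1/(1-\pi_f)$. Each owner's best response to $m^*(u)$ is unique.

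*Proof.* For a fixed total weight $\sum_{i\in f}e^{u_i-m_i}$, strict concavity of $v\mapsto v(u_i-\log v)$ shows that a common markup uniquely maximizes profit. With common markup $m$, profit is $mT/(T+Re^m)$, where $T=\sum_{i\in f}e^{u_i}$ and $R$ is the rivals' total weight. It is strictly single-peaked, with its peak at $(m-1)e^m=T/R$, equivalently $m=1/(1-\pi_f)$. By (A4), $m^*$ is an equilibrium.

Suppose another equilibrium has maximal sup-norm distance $\eta>0$ from $m^*$ over its supports. Then $\log R$ differs from its equilibrium value by at most $\eta$. Since $m+\log(m-1)$ has derivative above one, every corresponding peak is at distance less than $\eta$ from $m^*$. A best response to a mixture lies between the extreme peaks. This contradicts the definition of $\eta$. ∎

**Lemma 3.** Let $g$ be polynomial and let $u$ range over a compact set. Draw a parameter from the sellers' belief. Suppose that, at every sales vector within $H$ sales of $N$, the indices $\theta_i+s_i$ satisfy the following after a common term is subtracted:

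- on $A$ they equal $u_i+\zeta_i$, where $\zeta$ is uniformly bounded and $|\mathbb E\zeta|+\mathbb E|\zeta|^2\le\epsilon$;
- off $A$ they are at most $\log\epsilon$.

Then the markups posted at $N$ for products in $A$ equal $m^*(u)+O(\epsilon)$, uniformly as $\epsilon\to0$.

*Proof.* First take one stage with $b_{fj}=O(\epsilon)$. Leads are bounded, so Lemma 1 bounds all markups. Let $\eta$ be the largest distance of a supported markup on $A$ from $m^*(u)$.

Along any sequence with $\epsilon\to0$ and $u$ convergent, payoffs converge uniformly on bounded price sets to those of Lemma 2. Weak limits of the equilibria on $A$ are equilibria of that game, and limits of support points are best responses to them. Hence $\eta\to0$ uniformly.

Now expand the expected first-order condition (A1) around $m^*(u)$ and $\zeta=0$. At that point $1-m_i+\Pi_f=0$, the own-price derivatives of $\Pi_f$ vanish, and $\partial_{m_k}\Pi_f=p_k\Pi_f$ for $k\notin f$. Thus, with stars marking equilibrium values,

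$$m_i-m_i^*=\Pi_f^*\sum_{k\in A\setminus f}p_k^*\,\mathbb E(m_k-m_k^*)+O(\eta^2+\epsilon).$$

The coefficients sum to $\Pi_f^*(1-\pi_f^*)=\pi_f^*$, which is bounded away from one. Hence $\eta=O(\epsilon)$. Expected payoffs are $\Pi_f^*+O(\epsilon)$, where $\Pi_f^*=0$ for owners with no product in $A$.

Induction now gives $V_f^h=(1+\dots+\delta^{h-1})\Pi_f^*(u)+O(\epsilon)$ at all sales vectors within $H-h$ sales of $N$. At each step, continuation values are constant in $j$ up to $O(\epsilon)$, so the one-stage result applies. ∎

## Appendix B. Proof of Proposition 2

The summands in (4) have conditional means $p_{it}p^0_{jt}$ and $p_{jt}p^0_{it}$. Both are comparable to $p_{it}p_{jt}$, and their ratio is exactly $e^{\theta_i-\theta_j}$. Conditional Borel-Cantelli proves part 1.

Given the public history, the law of prices does not depend on $\beta$. The likelihood ratio is therefore

$$Z_T=\prod_{t<T}\frac{p_{J_{t+1},t}(\beta')}{p_{J_{t+1},t}(\beta)}.$$

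On $\{S=A\}$, only finitely many sales fall outside $A$. Almost surely under either law, $\sum_tp_t(A^c)$ is then finite at both parameters. The two parameters give the same choice probabilities conditional on $A$, so all but finitely many factors equal $p_t(A;\beta')/p_t(A;\beta)$. Thus $Z_T$ has a finite positive limit on $\{S=A\}$. The Lebesgue decomposition

$$\mathbb P_{\beta'}(E)=\mathbb E_\beta[Z_\infty\mathbf 1_E]+\mathbb P_{\beta'}(E\cap\{Z_\infty=\infty\})$$

proves part 2. ∎

## Appendix C. Convergence of Shares

Put $\tau_t=t+na$ and $z_{it}=(a+N_i(t))/\tau_t$.

### C.1 Survivors have positive shares

First let $\rho\ge0$. Fix an owner, and let $R_t=\tau_t(1-z_{ft})$ be its rivals' stock. Its lead is at most $\rho\log(n\tau_t/R_t)$, so (3) gives

$$1-\pi_{ft}\ge c\sqrt{R_t/\tau_t}.$$

The increments of $\sqrt{R_t}$ lie in $[0,1]$ and have conditional mean at least $c/\sqrt{\tau_t}$. Conditional Borel-Cantelli gives $\liminf R_t/\tau_t\ge c$. Hence at least two owners have survivors. Leads and markups are eventually bounded, and eventually

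$$cz_{it}^\rho\le p_{it}\le Cz_{it}^\rho\quad\text{for all }i,\tag{C1}$$

with deterministic constants.

Now let $\rho>1$. Let $E_T$ be the event that $i$ survives and (C1) holds from date $T$ on. On $E_T$, for $t\ge T$,

$$\sum_{k\ge t}\frac{\mathbf 1\{J_{k+1}=i\}\,\mathbf 1\{p_{ik}\le Cz_{ik}^\rho\}}{(a+N_i(k))^\rho}=\sum_{l\ge N_i(t)}(a+l)^{-\rho}\ge c\,(a+N_i(t))^{1-\rho}.$$

The left side has conditional expectation at most $C\tau_t^{1-\rho}$. Markov's inequality gives $\mathbb P(E_T\mid\mathcal F_t)\le Cz_{it}^{\rho-1}$. By Lévy's zero-one law, this conditional probability tends to one on $E_T$. Every survivor therefore has $\liminf z_{it}\ge c$. Every other product has $p_{it}=O(t^{-\rho})$. In particular, $B_T\asymp T$.

### C.2 Beliefs and prices

Fix $A$ and work on $\{S=A\}$. Error constants may now depend on the realized history.

For bookkeeping, credit all stock and sales outside $A$ to one fixed member of $A$. Let $z_t$ be the resulting share vector in $\mathbb R^A$, let $y_{t+1}$ be the indicator vector of the sale, and put $\bar p_t=\mathbb E_ty_{t+1}$. This changes shares by $O(1/t)$, and $\bar p_t$ is within $O(t^{-\rho})$ of the choice probabilities conditional on $A$. Exactly,

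$$z_{t+1}-z_t=\frac{y_{t+1}-z_t}{\tau_{t+1}}.$$

Let $X$ map $v\in\mathcal V(A)$ to $(x_i^\top v)_{i\in A}$, and let $\Sigma(p)=\operatorname{diag}(p)-pp^\top$. Define

$$\sigma_t=\frac1{\tau_t}\sum_{k<t}X^\top(y_{k+1}-\bar p_k),\qquad I_t=\frac1{\tau_t}\sum_{k<t}X^\top\Sigma(\bar p_k)X,\qquad\hat v_t=I_t^{-1}\sigma_t.$$

By C.1, $I_t$ is eventually uniformly positive definite. Azuma's inequality gives $\hat v_t=O(\sqrt{\log t/t})$ almost surely. For informed sellers, or if $\mathcal V(A)=\{0\}$, omit $\sigma$ and $I$ throughout and set $\hat v_t=0$.

Write a parameter drawn from the posterior as $\beta+v+w$, with $v\in\mathcal V(A)$ and $w\perp\mathcal V(A)$. I claim that

$$\mathbb E_{\nu_t}v=\hat v_t+O(t^{-3/4}),\qquad\mathbb E_{\nu_t}|v-\hat v_t|^2=O(t^{-3/4}).\tag{C2}$$

Split the log likelihood as $\ell_t(v)+e_t(v,w)$, where $\ell_t$ is the log likelihood of the sales in $A$ conditional on $A$. The remainder consists of finitely many terms from outside sales and terms $\log p_k(A)$, whose values and gradients are $O(k^{-\rho})$. Thus $e_t$ is bounded and Lipschitz on $\Theta$, uniformly in $t$.

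Because $\Theta$ is convex and $\beta$ is interior, the section $\{w:\beta+v+w\in\Theta\}$ lies, for small $v$, between the dilations by $1\pm C|v|$ of the section at $v=0$. Integrating out $w$ shows that the posterior density of $v$ is proportional to $e^{\ell_t(v)}k_t(v)$, where $k_t$ is uniformly bounded and $k_t(v)=1+O(|v|)$.

We have $\nabla\ell_t(0)=\tau_t\sigma_t+O(1)$ and $-\nabla^2\ell_t(0)=\tau_tI_t+O(1)$. Third derivatives are $O(t)$, and $-\nabla^2\ell_t\succeq ct$ on the relevant bounded set. Outside the ball $|v|\le t^{-7/16}$, it follows that $\ell_t(v)-\ell_t(0)\le-ct^{1/8}$. The posterior mass there is smaller than every power of $1/t$. Inside the ball, Taylor's theorem makes the posterior density equal to that of $N(\hat v_t,(\tau_tI_t)^{-1})$ times $1+O(t^{-5/16})$. Since $7/16+5/16=3/4$, this proves (C2).

Put $u(z)=\theta+\rho\log z$. By (C2), Lemma 3 applies at $u(z_t)+X\hat v_t$ with $\epsilon=O(t^{-3/4})$. Let $Y=(z,\sigma,I)$, and define a probability vector $q(Y)$ by

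$$q_i(Y)\propto P_i\big(u(z)+e\big)\exp(-e_i),\qquad e=XI^{-1}\sigma.$$

This is true demand when sellers set Bertrand prices for the mistaken indices $u(z)+e$. Therefore

$$\bar p_t=q(Y_t)+O(t^{-3/4})=P(u(z_t))+O(t^{-1/3}).\tag{C3}$$

### C.3 The potential

Equation (5) can be written as $\Phi(z)=\theta\cdot z+\rho\sum_iz_i\log z_i-\Psi(z)$. With $P=P(u(z))$, equation (A4) gives

$$\nabla\Phi(z)\cdot(P-z)=\big(\nabla\Psi(P)-\nabla\Psi(z)\big)\cdot(P-z)\ge|P-z|^2.$$

Eventually $z_t$ stays in a compact subset of the open simplex. Expand $\Phi(z_{t+1})-\Phi(z_t)$. The martingale terms have summable conditional variances, and the errors from (C3) and Taylor's theorem are summable. Since $\Phi$ is bounded there,

$$\sum_t\frac{|P(u(z_t))-z_t|^2}t<\infty.$$

The vector $P(u(z_t))-z_t$ changes by $O(1/t)$ per step, so it tends to zero. By (A4), every limit point of $z_t$ is a critical point of $\Phi$. The limit set is connected because the steps tend to zero.

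There are only countably many critical points. Indeed, the first-order conditions are

$$\theta_i+(\rho-1)\log z_i-\frac1{1-z_f}=\lambda.$$

They fix the proportions within each owner and reduce to $\chi(z_f)=\lambda+k_f$, with constants $k_f$ and $\chi(y)=(\rho-1)\log y-1/(1-y)$. This function is strictly concave and tends to $-\infty$ at both ends of $(0,1)$.

Below the largest feasible $\lambda$, each $z_f$ lies on one of two analytic branches. As $\lambda\to-\infty$, the lower branch vanishes exponentially and the upper equals $1-(1+o(1))/|\lambda|$. No choice of branches makes $\sum_fz_f$ identically one. The solutions for each choice are therefore isolated, and the largest feasible $\lambda$ adds finitely many more.

A connected countable set is a point. Hence $z_t$ converges, which proves Theorem 2(1). ∎

## Appendix D. Unstable Limits Have Probability Zero

Sellers' estimation errors have the same order as the random fluctuations in shares. They might therefore cancel the noise that would otherwise dislodge an unstable configuration. This appendix shows that they cannot.

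### D.1 A nonconvergence lemma

The following is a version of the results of Pemantle (1990) and Brandière and Duflo (1996). A proof is included because the noise here is degenerate.

**Lemma 4.** Suppose

$$Y_{t+1}-Y_t=\frac{F(Y_t)+\xi_{t+1}+r_t}{t+t_0},$$

where the $\xi_t$ are bounded martingale differences and $r_t$ is adapted. Let $F$ be smooth near a zero $Y^*$. Let $L$ be a left eigenvector of $DF(Y^*)$ with a positive eigenvalue. Then the event

$$Y_t\to Y^*,\qquad r_t=O(t^{-3/4}),\qquad\liminf_t\mathbb E_t(L\xi_{t+1})^2>0$$

has probability zero.

*Proof.* Shift the time index so that the step is $1/t$. Decompose $Y-Y^*=Y^++Y^-$ into the spectral subspaces with positive and nonpositive real parts. The center-stable manifold theorem (Kelley, 1967) gives a locally invariant $C^2$ graph $Y^+=\phi(Y^-)$, with $\phi(0)=0$ and $D\phi(0)=0$.

Set $R(Y)=Y^+-\phi(Y^-)$ and $G=DR\cdot F$. Invariance makes $G$ vanish where $R=0$. Hence $G=(J^++o(1))R$ near $Y^*$, where $J^+$ is the unstable block of $DF(Y^*)$. For a suitable inner product, $\langle R,G\rangle\ge\lambda|R|^2$ on a small neighborhood, with $\lambda>0$.

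Put $R_t=R(Y_t)$ and $\eta_{t+1}=DR(Y_t)\xi_{t+1}$. Since $L$ vanishes on the nonpositive subspace, $\liminf\mathbb E_t|\eta_{t+1}|^2>0$ on the stated event. Fix $c>0$ and a large $T$. Stop at the first $t\ge T$ at which $Y_t$ leaves the neighborhood, $|r_t|>t^{-2/3}$, or $\mathbb E_t|\eta_{t+1}|^2<2c$. By a countable union, it suffices to show that stopping occurs almost surely.

Before stopping, $R_{t+1}=R_t+t^{-1}\big(G_t+\eta_{t+1}+O(t^{-2/3})\big)$. Squaring and using $Ct^{-2/3}|R_t|\le\lambda|R_t|^2+O(t^{-4/3})$ gives

$$|R_{t+1}|^2-|R_t|^2\ge\frac\lambda t|R_t|^2+\frac2t\langle R_t,\eta_{t+1}\rangle+\frac{|G_t+\eta_{t+1}|^2-o(1)}{t^2},\tag{D1}$$

with a deterministic $o(1)$. For $\omega_t=t|R_t|^2$, we obtain

$$\mathbb E_t(\omega_{t+1}-\omega_t)\ge\frac{\omega_t+c}t,\qquad(\omega_{t+1}-\omega_t)^2\le C\Big(\frac{\omega_t}t+\frac1{t^2}\Big).$$

Let $W_t=1/(k+\omega_t)$, with $k$ a large constant. Then

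$$W_{t+1}-W_t\le W_t^2\Big[-(\omega_{t+1}-\omega_t)+\frac{(\omega_{t+1}-\omega_t)^2}k\Big],$$

so $\mathbb E_t(W_{t+1}-W_t)\le-c'W_t/t$. The stopped process is a nonnegative supermartingale. On paths that never stop, it converges and $\sum W_t/t<\infty$. Hence $\omega_t\to\infty$ almost surely on those paths.

Define the martingale differences

$$M_{t+1}=\mathbf 1\{\omega_t\ge1\}\frac{2\langle R_t,\eta_{t+1}\rangle}{\omega_t}$$

before stopping, and set them to zero afterward. They satisfy $M_{t+1}^2\le C/(t\max(1,\omega_t))$. Their partial sums are therefore $o(\log t)$ almost surely. On paths that never stop, (D1) eventually gives

$$\log|R_{t+1}|^2-\log|R_t|^2\ge\frac{\lambda-o(1)}t+M_{t+1}.$$

Thus $|R_t|\to\infty$, which is impossible inside the neighborhood. ∎

### D.2 Learning does not cancel the noise

Fix a critical point $z^*$ at which (6) fails. Write $Z=\operatorname{diag}(z^*)$, $\Sigma=\Sigma(z^*)$, and $I^*=X^\top\Sigma X$. On $\{S=A,\ z_t\to z^*\}$, the state $Y_t$ converges to $Y^*=(z^*,0,I^*)$. By (C3), it satisfies the recursion of Lemma 4 with

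$$F(Y)=\big(q(Y)-z,\ -\sigma,\ X^\top\Sigma(q(Y))X-I\big),\qquad\xi=\big(y-\bar p,\ X^\top(y-\bar p),\ 0\big).$$

On the tangent space $\mathcal T=\{h:\sum_ih_i=0\}$, the Hessian of $\Phi$ is $\rho Z^{-1}-\Psi''$. Let $h$ maximize $h^\top Z^{-1}h/h^\top\Psi''h$ on $\mathcal T$, and call the maximum $\kappa$. Failure of (6) and $\Psi''\succeq Z^{-1}$ give $1/\rho<\kappa\le1$. Moreover,

$$h^\top Z^{-1}k=\kappa\,h^\top\Psi''k\quad\text{for all }k\in\mathcal T.$$

Differentiating (A4) gives $h^\top\Psi''DP=h^\top$. With $l=Z^{-1}h$, it follows that $l^\top DP=\kappa h^\top$. Also $\Sigma l=h$.

At $Y^*$, we have $de=X(I^*)^{-1}d\sigma$ and $dq=DP(\rho Z^{-1}dz+de)-\Sigma\,de$. Hence

$$l^\top dq=\rho\kappa\,l^\top dz-(1-\kappa)\,h^\top de.$$

Direct substitution shows that

$$L(dY)=l^\top dz-\alpha\,h^\top X(I^*)^{-1}d\sigma,\qquad\alpha=\frac{1-\kappa}{\rho\kappa}\in[0,1),$$

is a left eigenvector of $DF(Y^*)$ with eigenvalue $\rho\kappa-1>0$.

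Its noise is $L\xi=(l-\alpha\mathcal Pl)^\top(y-\bar p)$, where $\mathcal P=X(I^*)^{-1}X^\top\Sigma$. This is an orthogonal projection for the seminorm $\|v\|_\Sigma^2=v^\top\Sigma v$. When $\sigma$ and $I$ are omitted, take $\mathcal P=0$. The limiting conditional standard deviation of $L\xi$ is

$$\|l-\alpha\mathcal Pl\|_\Sigma\ge(1-\alpha)\|l\|_\Sigma=(1-\alpha)\sqrt{h^\top Z^{-1}h}>0.$$

By Lemma 4, convergence to $z^*$ has probability zero. There are finitely many sets $A$ and countably many critical points, so (6) holds almost surely. ∎

## Appendix E. Attainability

Let $A$ consist of $K\ge2$ separately owned products. Let $\mathbb Q$ be the law under which sellers follow the same pricing and updating rules but each buyer chooses conditionally on $A$. For any event $E$,

$$\mathbb P_\beta(E\cap\{\text{only }A\text{ sells}\})=\mathbb E_{\mathbb Q}\Big[\mathbf 1_E\prod_tp_t(A)\Big].$$

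If all shares in $A$ stay bounded away from zero, then leads are bounded and $1-p_t(A)=O(t^{-\rho})$. The infinite product is then positive. It suffices to show that this happens with positive $\mathbb Q$-probability.

**Two products.** Under $\mathbb Q$, the two members of $A$ hold the two best positions. Equation (3) shows that each is chosen with probability at least $c/(1+\Delta)$, where $\Delta$ is the other owner's lead. This is at least $c\sqrt{z_{it}}$. The square-root argument of C.1 gives $\liminf z_{it}>0$ for both products, $\mathbb Q$-almost surely.

**Three or more products.** Let $K=r+1$ and $\rho<\rho_r$. Let $z_t$ now denote shares within $A$, and let $z^0$ be the uniform vector. At $z^0$, the Hessian $\Psi''$ equals $K\rho_r$ times the identity. The field

$$F_0(z)=P(\rho\log z)-z$$

thus vanishes at $z^0$ and has derivative $\rho/\rho_r-1<0$ on $\mathcal T$. Choose a closed ball of radius $\eta$ around $z^0$, inside the open simplex, on which $(z-z^0)\cdot F_0(z)\le-c|z-z^0|^2$.

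Take $D\le1$. While $z_t$ is in this ball, Lemma 3 applies with $u=\rho\log z_t$ and $\epsilon=O(D+1/t)$, whatever the sellers believe. The choice probabilities under $\mathbb Q$ are therefore $P(\rho\log z_t)+O(D+1/t)$, with deterministic constants. For small $D$ and large $t$, the conditional drift of $|z_t-z^0|^2$ is negative whenever $\eta/2\le|z_t-z^0|\le\eta$.

At any date $T$ divisible by $K$, the event $z_T=z^0$ has positive probability. Take $T$ large. To leave the ball afterward, the process must cross the annulus, during which the martingale part of $|z_t-z^0|^2$ must rise by at least $\eta^2/2$. Its increments are $O(1/t)$, so Doob's inequality bounds the conditional probability of this by $C/T<1$. The shares therefore remain in the ball forever with positive probability. This proves Theorem 2(4). ∎
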